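# A Short Proof of the Sample Complexity of a Stochastic Quadratic Penalty Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Guo's theorem on a quadratic penalty method for problems with stochastic constraints. The hypotheses are Lipschitz derivatives, bounded constraints and objective gradient, unbiased oracles of bounded variance, mean-square Lipschitz constraint samples, and a constraint regularity condition. When they hold on an open convex set containing the iterates, the multiplier estimates are bounded in mean square. If the expected merit values are also bounded below, $\mathcal O(\epsilon^{-6}\log^3(1/\epsilon))$ samples give an $\epsilon$-stationary point. Guo imposes the hypotheses on all of $\mathbb R^n$. We show that this forces every point to be feasible, and in that case we obtain the logarithm-free bound $\mathcal O(\epsilon^{-6})$ stated in Guo's theorem.

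**Contents.** 1 Introduction, notation and algorithm · 2 Analysis · A Optimality of the exponents

## 1 Introduction, notation and algorithm

### 1.1 Introduction

Partition $\{1,\dots,m\}$ into sets $\mathcal E$ and $\mathcal I$. For smooth functions $f(x)=\mathbb E[\bar f(x,\xi^f)]\in\mathbb R$ and $c(x)=\mathbb E[\bar c(x,\xi^c)]\in\mathbb R^m$, the problem is

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c_i(x)=0\ \ (i\in\mathcal E),\qquad c_j(x)\le 0\ \ (j\in\mathcal I).$$

Let $\mathcal P:\mathbb R^m\to\mathbb R^m$ keep the coordinates in $\mathcal E$ and replace those in $\mathcal I$ by their positive parts. Writing $\nabla c$ for the $m\times n$ Jacobian, set

$$h=\tfrac12\|\mathcal P(c)\|^2,\qquad m_\rho=f+\rho h,\qquad\text{so that}\quad \nabla h=\nabla c^T\mathcal P(c).$$

**Definition 1.** A random point $x$ is *$\epsilon$-stochastic-stationary* if $\mathbb E[R(x,\lambda)]\le\epsilon$ for some random $\lambda\in\mathbb R^m$, where

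$$R(x,\lambda)=\|\nabla f(x)+\nabla c(x)^T\lambda\|+\|\mathcal P(c(x))\|+|\lambda^T\mathcal P(c(x))|.$$

Guo [1, Theorem 1] studies Algorithm 1 below under Assumptions 1–5, imposed on all of $\mathbb R^n$. The theorem asserts that the multiplier estimates are bounded in mean square. It also asserts that, if the expected merit values are bounded below, the output satisfies Definition 1 after $\mathcal O(\epsilon^{-6})$ samples. Theorem 1 below contains both assertions. Appendix A proves the accompanying claim that the exponents of the parameters optimize Guo's bound.

The proof measures the constraint violation and the error of the constraint estimator after multiplying each by the penalty parameter. On this scale, each mean square is at most a convex combination of its previous value and a constant, so it stays bounded. The complexity bound then needs only a weighted sum of the estimator errors, and that sum telescopes. The sharp decay rate of the error is never needed.

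### 1.2 Algorithm and notation

Fix any $\eta_1,\rho_1>0$ and $\omega_1\in(0,1]$, and put

$$\eta_k=\eta_1k^{-2/3},\qquad \rho_k=\rho_1k^{1/6},\qquad \omega_k=\omega_1k^{-2/3}.\tag{1}$$

This includes every choice allowed by [1, (91)], which forces $\omega_1\le\frac12$. Our $\omega_k$ is called $\omega_{k+1}$ there. All samples below are mutually independent. The sample $\xi_k^f$ is distributed as $\xi^f$, and $\xi_k^J,\xi_k^c$ are distributed as $\xi^c$.

> **Algorithm 1** (from [1]). Given $x_1$ and $K$, set $C_1=\bar c(x_1,\xi_1^c)$. For $k=1,\dots,K-1$, set
>
> $$\begin{aligned}\bar d_k&=\nabla\bar f(x_k,\xi_k^f)+\rho_k\nabla\bar c(x_k,\xi_k^J)^T\mathcal P(C_k),\\ x_{k+1}&=x_k-\eta_k\bar d_k,\\ C_{k+1}&=\bar c(x_{k+1},\xi_{k+1}^c)+(1-\omega_k)\big(C_k-\bar c(x_k,\xi_{k+1}^c)\big).\end{aligned}$$
>
> Return $x_{\hat K}$, where $\hat K$ is uniform on $\{1,\dots,K\}$ and independent of the samples.

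**Notation.** The updates do not depend on $K$, so we regard them as defined for all $k$. Norms are Euclidean or spectral. The multiplier estimate is $\lambda_k=\rho_k\mathcal P(c(x_k))$, and the estimator error is $e_k=C_k-c(x_k)$. We follow four sequences of numbers:

$$u_k=\mathbb E\|\lambda_k\|^2,\qquad v_k=\mathbb E\|\rho_ke_k\|^2,\qquad M_k=\mathbb E[m_{\rho_k}(x_k)],\qquad g_k=\mathbb E\|\nabla m_{\rho_k}(x_k)\|^2.$$

The symbol $\mathbb E_k$ denotes expectation conditional on $(x_k,C_k)$. Constants in $\mathcal O(\cdot)$ and thresholds for "large $k$" are deterministic and independent of $k$, $K$ and $\epsilon$.

We use the standard inequality for a function $F$ with $\ell$-Lipschitz gradient on a convex set:

$$|F(y)-F(x)-\nabla F(x)^T(y-x)|\le\tfrac\ell2\|y-x\|^2.\tag{2}$$

## 2 Analysis

### 2.1 Assumptions

Let $\mathcal X\subseteq\mathbb R^n$ be an open convex set that almost surely contains all iterates. Throughout, we assume that there are $L\ge1$ and $\sigma>0$ such that the following hold for all $x,y\in\mathcal X$.

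**Assumption 1.** The derivatives $\nabla f$ and $\nabla c$ are $L$-Lipschitz on $\mathcal X$.

**Assumption 2.** $\|\nabla f(x)\|\le L$ and $\|c(x)\|\le L$.

**Assumption 3.** The estimates $\nabla\bar f(x,\xi^f)$, $\nabla\bar c(x,\xi^c)$ and $\bar c(x,\xi^c)$ are unbiased for $\nabla f(x)$, $\nabla c(x)$ and $c(x)$. Each has mean squared error at most $L^2$.

**Assumption 4.** $\mathbb E\|\bar c(x,\xi^c)-\bar c(y,\xi^c)\|^2\le L^2\|x-y\|^2$.

**Assumption 5.** $\|\nabla h(x)\|\ge\sigma\|\mathcal P(c(x))\|$.

**Remark 1.** For $\mathcal X=\mathbb R^n$ these are exactly the assumptions of [1], with the upper bounds merged into one constant. Lemma 4 shows that every point is then feasible. We allow a general $\mathcal X$ so that the proof also covers constraints that really restrict the problem, as in Remark 2. The degeneracy of the global case is needed only to remove the logarithm.

### 2.2 Comparison with other works

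| | Assumptions imposed on | $(\eta_1,\rho_1,\omega_1)$ | Complexity derived |
|---|---|---|---|
| Guo [1] | $\mathbb R^n$ | tied to problem constants | $\tilde{\mathcal O}(\epsilon^{-6})$ |
| Curtis, Guo, Robinson [2] | a set containing the iterates | as in (1) | $\tilde{\mathcal O}(\epsilon^{-6})$ |
| Theorem 1(b) | an open convex set containing the iterates | as in (1) | $\mathcal O(\epsilon^{-6}\log^3(1/\epsilon))$ |
| Theorem 1(c) | $\mathbb R^n$ | as in (1) | $\mathcal O(\epsilon^{-6})$ |

*Table 1: Analyses of Algorithm 1. The symbol $\tilde{\mathcal O}$ hides logarithms. The theorem in [1] is stated without a logarithm, although its proof carries one; see [1, (78)].*

The proof in [1] first assumes a multiplier bound and derives a decay rate for the estimator error by induction. It then selects the exponents with a linear programming solver. Finally, it justifies the multiplier bound by a second induction coupled to the first. Here two convex-combination bounds and one telescoping sum replace these steps.

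The closest work is [2]. The freedom in the initial parameters and the use of a set containing the iterates appear there. Its analysis bounds the estimator error and the constraint violation over all iterations before deriving the complexity. For the theorem as stated in [1], our route through Lemmas 1, 2 and 4 needs no recursion for the violation at all. This comparison rests on the results stated in [2] and the outline opening its Section 3, not on a line-by-line comparison of proofs.

The one-step estimates in Lemmas 1–3 are of known types and have counterparts in [1]:

- The recursive estimator, its error recursion, and the addition of its error to a potential come from Cutkosky and Orabona [3]. Chen, Sun and Yin [4] apply such an estimator to function values.
- Potentials of this kind are used for penalty methods by Alacaoglu and Wright [5]. One is sketched for exact derivatives in [1, Remark 3].
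- Inequality (8) is the usual descent estimate for biased gradients; see Ajalloeian and Stich [6].
- Lu, Mei and Xiao [7] view a penalty step as an inexact gradient step on the violation, for deterministic constraints.

### 2.3 Estimates for the worst-case complexity

**Lemma 1.** On $\mathcal X$, we have $\|\nabla c\|\le L$, and $\nabla h$ is $2L^2$-Lipschitz. Moreover, $\mathbb E_k[\bar d_k]=\nabla m_{\rho_k}(x_k)+b_k$ with $b_k=\rho_k\nabla c(x_k)^T\big(\mathcal P(C_k)-\mathcal P(c(x_k))\big)$, and

$$\mathbb E\|b_k\|^2\le L^2v_k,\qquad \mathbb E\|\bar d_k\|^2\le16L^2(1+u_k+v_k),\qquad u_k\le L^2\rho_k^2.\tag{3}$$

*Proof.* By Assumptions 3–4 and Jensen's inequality, $c$ is $L$-Lipschitz, so $\|\nabla c\|\le L$. The map $\mathcal P$ is $1$-Lipschitz and fixes $0$. Thus both factors of $\nabla h=\nabla c^T\mathcal P(c)$ are bounded by $L$ and are $L$-Lipschitz. This gives the Lipschitz constant of $\nabla h$ and the first and third bounds in (3).

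The samples $\xi_k^f,\xi_k^J$ are independent of $(x_k,C_k)$, which gives the formula for $\mathbb E_k[\bar d_k]$. Both sampled derivatives have second moment at most $4L^2$, so

$$\mathbb E_k\|\bar d_k\|^2\le8L^2\big(1+\|\rho_k\mathcal P(C_k)\|^2\big).$$

The remaining bound follows from $\|\rho_k\mathcal P(C_k)\|\le\|\lambda_k\|+\|\rho_ke_k\|$. ∎

**Lemma 2.** All of $u_k,v_k,M_k,g_k$ are finite, and for large $k$,

$$v_{k+1}\le(1-\omega_k)v_k+\mathcal O\big((1+u_k)/k\big).\tag{4}$$

*Proof.* With $\zeta(x)=\bar c(x,\xi_{k+1}^c)-c(x)$, the update of $C_k$ reads

$$e_{k+1}=(1-\omega_k)e_k+\big[\zeta(x_{k+1})-\zeta(x_k)+\omega_k\zeta(x_k)\big].$$

Condition on the samples of index at most $k$. The bracket then has mean zero. Its second moment is at most $2L^2\|x_{k+1}-x_k\|^2+2L^2\omega_k^2$, by Assumptions 3–4 and because centering a random vector does not increase its second moment. Hence

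$$\mathbb E\|e_{k+1}\|^2\le(1-\omega_k)^2\,\mathbb E\|e_k\|^2+2L^2\big(\eta_k^2\,\mathbb E\|\bar d_k\|^2+\omega_k^2\big).$$

Multiply by $\rho_{k+1}^2\le(1+1/k)\rho_k^2$. Both $\rho_k^2\eta_k^2$ and $\rho_k^2\omega_k^2$ are $\mathcal O(1/k)$, so (3) gives, for every $k$,

$$v_{k+1}\le(1-\omega_k)^2v_k+\mathcal O\big((1+u_k+v_k)/k\big).\tag{5}$$

For large $k$ we have $(1-\omega_k)^2+\mathcal O(1/k)\le1-\omega_k$, which proves (4).

Since $v_1\le L^2\rho_1^2$, inequalities (3) and (5) show that every $v_k$ and $\mathbb E\|\bar d_k\|^2$ is finite. Then $M_k$ and $g_k$ are finite too, because $f$ is Lipschitz and $h,\nabla h$ are bounded on $\mathcal X$. ∎

**Lemma 3.** Put $\alpha_k=\frac12\sigma^2\eta_k\rho_k$, a positive multiple of $k^{-1/2}$. For large $k$,

$$u_{k+1}\le(1-\alpha_k)u_k+\mathcal O\big(\alpha_k(1+v_k)\big),\tag{6}$$

$$M_{k+1}\le M_k-\tfrac12\eta_kg_k+\mathcal O\big(\omega_kv_k+(1+u_k)/k\big).\tag{7}$$

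*Proof.* Let $F$ be either $\rho_kh$ or $m_{\rho_k}$. In both cases $\nabla F$ is $\mathcal O(\rho_k)$-Lipschitz. Put $\Delta=\mathbb E_k[\bar d_k]-\nabla F(x_k)$. From (2), (3) and $-a^T(a+\Delta)\le-\frac12\|a\|^2+\frac12\|\Delta\|^2$, we get

$$\mathbb E F(x_{k+1})\le\mathbb EF(x_k)-\tfrac{\eta_k}2\mathbb E\|\nabla F(x_k)\|^2+\tfrac{\eta_k}2\mathbb E\|\Delta\|^2+\mathcal O\big(\rho_k\eta_k^2(1+u_k+v_k)\big).\tag{8}$$

Take $F=\rho_kh$. Then $\Delta=\nabla f(x_k)+b_k$, so $\mathbb E\|\Delta\|^2\le2L^2(1+v_k)$. Assumption 5 gives $\mathbb E\|\nabla F(x_k)\|^2\ge\sigma^2u_k$. Multiplying (8) by $2\rho_k$ yields

$$\frac{\rho_k^2}{\rho_{k+1}^2}\,u_{k+1}\le\big(1-2\alpha_k+\mathcal O(1/k)\big)u_k+\mathcal O\big(\alpha_k(1+v_k)\big).$$

This implies (6), since $\rho_{k+1}^2/\rho_k^2\le1+1/k$ and $1/k=o(\alpha_k)$.

Now take $F=m_{\rho_k}$, so that $\Delta=b_k$. The change of penalty parameter costs

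$$M_{k+1}-\mathbb EF(x_{k+1})=\frac{\rho_{k+1}-\rho_k}{2\rho_{k+1}^2}\,u_{k+1}=\mathcal O\big((1+u_k+v_k)/k\big),$$

where the last step uses (6). Adding this to (8) proves (7), because $\rho_k\eta_k^2=\mathcal O(1/k)$ and both $\eta_k$ and $1/k$ are $\mathcal O(\omega_k)$. ∎

Under the global assumptions of [1], the next lemma can be used in place of Lemma 3.

**Lemma 4.** If $\mathcal X=\mathbb R^n$, then $h\equiv0$. In particular $u_k=0$. Moreover,

$$M_{k+1}\le M_k-\tfrac12\eta_kg_k+\mathcal O\big(k^{-1/9}(\omega_kv_k+1/k)\big).\tag{9}$$

*Proof.* Suppose $q:\mathbb R^n\to\mathbb R$ is bounded above and has $\ell$-Lipschitz gradient, with $\ell>0$. Taking $y=x+\nabla q(x)/\ell$ in (2) gives the familiar bound

$$\|\nabla q(x)\|^2\le2\ell\,\big(\sup q-q(x)\big).\tag{10}$$

The function $h$ is bounded, so (10) and Assumption 5 give $2\sigma^2h(x)\le4L^2(\sup h-h(x))$. Letting $h(x)\to\sup h$ shows that $h\equiv0$. Thus every point is feasible and $m_\rho=f$.

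Fix a realization, and put $p=\mathcal P(C_k)$ and $q(x)=p^Tc(x)$. Then $q\le0$ everywhere, since every point is feasible and $p_j\ge0$ for $j\in\mathcal I$. Using $\mathcal P(c(x_k))=0$ and $p^TC_k=\|p\|^2$, we also have

$$b_k=\rho_k\nabla q(x_k),\qquad \|p\|\le\|e_k\|,\qquad -q(x_k)=p^Te_k-\|p\|^2\le\|e_k\|^2.$$

So (10) with $\ell=L\|p\|$ gives $\|b_k\|^2\le2L\rho_k^2\|e_k\|^3$, a bound that is trivial if $p=0$. Raising it to the power $2/3$ and taking expectations gives

$$\mathbb E\|b_k\|^{4/3}=\mathcal O(\rho_k^{-2/3}v_k)=\mathcal O(k^{-1/9}v_k).$$

Next,

$$|\nabla f(x_k)^Tb_k|\le\tfrac12\|\nabla f(x_k)\|^2+L\|b_k\|^{4/3}.$$

This follows from Young's inequality if $\|b_k\|\le1$, and from $\|\nabla f\|\le L$ otherwise. Applying (2) to $f$ and using (3) now yields

$$M_{k+1}\le M_k-\tfrac12\eta_kg_k+\mathcal O\big(\eta_kk^{-1/9}v_k+\eta_k^2(1+v_k)\big),$$

which implies (9) by (1). ∎

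### 2.4 Proof of uniform boundedness and of the complexity bound

**Theorem 1.** Let Assumptions 1–5 hold on $\mathcal X$, and run Algorithm 1 with any parameters of the form (1).

**(a)** We have $\sup_k\mathbb E\big[\rho_k^2\|\mathcal P(c(x_k))\|^2\big]<\infty$.

**(b)** If $\{\mathbb E[m_{\rho_k}(x_k)]\}$ is bounded below, then for $K\ge2$,

$$\mathbb E[R(x_{\hat K},\lambda_{\hat K})]=\mathcal O\big(K^{-1/6}\sqrt{\log K}\big).$$

**(c)** If in addition $\mathcal X=\mathbb R^n$, as in [1], then

$$\mathbb E[R(x_{\hat K},\lambda_{\hat K})]=\mathcal O\big(K^{-1/6}\big).$$

Consequently, $x_{\hat K}$ is $\epsilon$-stochastic-stationary after $\mathcal O(\epsilon^{-6}\log^3(1/\epsilon))$ iterations and samples in case (b), and after $\mathcal O(\epsilon^{-6})$ in case (c).

*Proof.* (a) For $\mathcal X=\mathbb R^n$ this is contained in Lemma 4. In general, the crude bound $u_k\le L^2\rho_k^2$ gives $(1+u_k)/k=\mathcal O(k^{-2/3})=\mathcal O(\omega_k)$. By (4), there is a constant $B$ such that, for large $k$,

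$$v_{k+1}\le(1-\omega_k)v_k+\omega_kB\le\max\{v_k,B\}.$$

So $\{v_k\}$ is bounded. Then (6) gives a constant $B'$ such that, for large $k$,

$$u_{k+1}\le(1-\alpha_k)u_k+\alpha_kB'\le\max\{u_k,B'\}.$$

So $\{u_k\}$ is bounded, which is (a).

(b), (c) Put $\theta_k=1$ in case (b) and $\theta_k=k^{-1/9}$ in case (c). Since $\{u_k\}$ is bounded, (7) or (9), respectively, gives a constant $A>0$ such that, for large $k$,

$$\tfrac12\eta_kg_k\le M_k-M_{k+1}+A\theta_k(\omega_kv_k+1/k).$$

By (4), $\omega_kv_k\le v_k-v_{k+1}+\mathcal O(1/k)$. As $\theta_{k+1}\le\theta_k$, it follows that

$$\tfrac12\eta_kg_k\le(M_k+A\theta_kv_k)-(M_{k+1}+A\theta_{k+1}v_{k+1})+\mathcal O(\theta_k/k).$$

The sequence $M_k+A\theta_kv_k$ is bounded below, and the finitely many early iterations contribute a constant. Summing, and using $\eta_k\ge\eta_K$ for $k\le K$, we obtain

$$\frac1K\sum_{k=1}^Kg_k\le\frac1{K\eta_K}\sum_{k=1}^K\eta_kg_k=\mathcal O(K^{-1/3}\Theta_K),\qquad\text{where }\ \Theta_K=\sum_{k=1}^K\frac{\theta_k}k\ge1.$$

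By the definition of $\lambda_k$,

$$R(x_k,\lambda_k)=\|\nabla m_{\rho_k}(x_k)\|+\frac{\|\lambda_k\|+\|\lambda_k\|^2}{\rho_k}.$$

Jensen's inequality and (a) therefore give

$$\mathbb E[R(x_{\hat K},\lambda_{\hat K})]\le\Big(\frac1K\sum_{k=1}^Kg_k\Big)^{1/2}+\frac1K\sum_{k=1}^K\frac{\sqrt{u_k}+u_k}{\rho_k}=\mathcal O\big(K^{-1/6}\sqrt{\Theta_K}\big).$$

Finally, $\Theta_K\le1+\log K$ in case (b), and $\Theta_K\le\sum_{k\ge1}k^{-10/9}<\infty$ in case (c). The algorithm draws at most $3K$ samples. ∎

**Remark 2.** Parts (a) and (b) apply to problems with infeasible points. Take $n=m=1$, $f(x)=x$, and the equality constraint $c(x)=x$. Use exact derivatives and $\bar c(x,\xi)=x+\xi$, with $\xi$ uniform on $[-1,1]$. Let $\eta_1=\rho_1=1$ and $|x_1|\le2$. Each $e_k$ is a convex combination of samples, so $|e_k|\le1$. Hence

$$x_{k+1}=(1-k^{-1/2})x_k-k^{-1/2}(e_k+1/\rho_k)$$

stays in $[-2,2]$, and all hypotheses of (b) hold with $\mathcal X=(-3,3)$. Here $R(x_k,\lambda_k)\ge|1+\rho_kx_k|+|x_k|\ge k^{-1/6}$, so the exponent $1/6$ in (b) cannot be improved.

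## A Optimality of the exponents

The theorem in [1] also calls its complexity a "lower bound". In [1, Lemma 4], this refers to the best choice of exponents in that paper's estimate, not to a lower bound over all algorithms. For parameters proportional to $k^{-r_\eta}$, $k^{r_\rho}$ and $k^{r_\omega}$, problem [1, (77)] is to minimize

$$t=\max\{r_\eta-1,\ \ r_\rho-r_\eta,\ \ r_\omega+2r_\rho,\ \ 2r_\rho-2r_\eta-r_\omega,\ \ -2r_\rho\}$$

subject to $0<r_\rho\le r_\eta$ and $\max\{-1,\,2r_\rho-2r_\eta\}\le r_\omega\le0$. Every triple satisfies

$$6t\ge2(r_\eta-1)+(r_\omega+2r_\rho)+(2r_\rho-2r_\eta-r_\omega)+2(-2r_\rho)=-2.$$

The triple $(r_\eta,r_\rho,r_\omega)=(\frac23,\frac16,-\frac23)$ used in (1) is feasible and gives $t=-\frac13$. It is therefore optimal.

## References

[1] L. Guo. "A Quadratic Penalty Method for Nonconvex Stochastic Constrained Optimization". Manuscript.

[2] F. E. Curtis, L. Guo and D. P. Robinson. "A Stochastic Quadratic Penalty Method for Constrained Optimization". arXiv:2612.33247 (2026).

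[3] A. Cutkosky and F. Orabona. "Momentum-Based Variance Reduction in Non-Convex SGD". In: *Advances in Neural Information Processing Systems* 32 (2019).

[4] T. Chen, Y. Sun and W. Yin. "Solving Stochastic Compositional Optimization is Nearly as Easy as Solving Stochastic Optimization". In: *IEEE Transactions on Signal Processing* 69 (2021).

[5] A. Alacaoglu and S. J. Wright. "Complexity of Single Loop Algorithms for Nonlinear Programming with Stochastic Objective and Constraints". In: *International Conference on Artificial Intelligence and Statistics* (2024), pp. 4627–4635.

[6] A. Ajalloeian and S. U. Stich. "On the Convergence of SGD with Biased Gradients". arXiv:2008.00051 (2020).

[7] Z. Lu, S. Mei and Y. Xiao. "Variance-reduced first-order methods for deterministically constrained stochastic nonconvex optimization with strong convergence guarantees". arXiv:2409.09906 (2024).
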